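# Pooling Multidimensional Time Series for Exact Discord Mining: Algorithms and a Conditional Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact discord mining with the matrix profile takes $O(dn^2)$ time on a time series with $d$ dimensions and length $n$. Sketching reduces the factor $d$ but gives up exactness. We study when this factor can be reduced exactly and on every input. We consider profiles that pool the dimensions before the nearest neighbor search, by summing a fixed function $g$ of the squared $z$-normalized distances.

If $g$ is a polynomial of degree $p$, we compute the profile and its discord deterministically in $n^{2+o(1)}$ time, for every subsequence length and every $d\le n^{1/(2\cdot16^p)}$. Now let $g$ be any other nondecreasing function that is efficiently computable and continuous at the ends of its domain, and let $d$ be any fixed power of $n$. Then no polynomial improvement over $dn^2$ is possible at arbitrary inverse-polynomial precision. This holds for the profile under the Orthogonal Vectors hypothesis, and for the discord score under the Hitting Set hypothesis.

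For the sum of squared distances and unrestricted $d$, we obtain time $d\,n^{16/9+o(1)}+n^{O(1)}$. We also show that straight-line programs for this distance matrix need $\Omega(d\,n^{\omega/2})$ operations, where $\omega$ is the matrix multiplication exponent. The algorithms rely on recent bounds for matrix and three-wise products, and their gains are asymptotic.

## I. Introduction

A discord is a subsequence that is far from its nearest neighbor [2]. The matrix profile finds discords in $O(n^2)$ time, whatever the subsequence length $m$ [3], [4]. With $d$ dimensions, the standard exact methods repeat this work $d$ times [5], [6].

Yeh et al. [1] asked whether the factor $d$ is necessary. They add the dimensions together with random signs and compute a few matrix profiles of the sums. Their goal is one pass over the data, followed by a computation whose cost does not depend on $d$. Their method is approximate and is aimed at discords with large scores. We ask how much of this goal can be reached exactly, with no assumption on the data.

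The obstacle is normalization. Without it, one matrix product combines all dimensions, and running sums along diagonals give all subsequence distances. With it, dimension $j$ contributes a product

$$a_j(i)\,a'_j(i')\,Q_j(i,i')$$

to the comparison of test position $i$ with training position $i'$. Here $Q_j$ is a sliding inner product and $a_j,a'_j$ are normalizing factors. These factors differ across dimensions and positions, so the $Q_j$ cannot simply be added.

Our starting point is that the first factor is constant along rows, the second is constant along columns, and the third changes by a matrix of rank two at each diagonal step. Holding $Q_j$ fixed on short diagonal segments therefore leaves three factors, each constant in its own direction. Such sums are *three-wise matrix products*, for which fast algorithms were recently found [9]. The error made by holding $Q_j$ fixed has lower degree, and we remove it by repeating the argument on longer segments.

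Our contributions are the following.

- **Exact pooling at the cost of one dimension.** For every polynomial $g$, a fixed power of $n$ dimensions can be pooled in $n^{2+o(1)}$ time (Theorem 1).
- **A conditional converse.** Under the Orthogonal Vectors and Hitting Set hypotheses, polynomials are the only functions in a broad monotone class that admit a polynomial speedup at high precision (Theorem 3). For example, the sum of squared distances admits one and the sum of distances does not.
- **The cost per dimension when $d$ is very large.** For the matrix of summed squared distances, this cost is at most $n^{16/9+o(1)}$ (Theorem 2). For straight-line programs it is $\Omega(n^{\omega/2})$ (Theorem 4). Such programs cannot approach the cost of reading the data unless $\omega=2$.

Our profiles use one training position for all dimensions, whereas [1] lets each dimension choose its own. Section III-C relates the two definitions.

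## II. Background

### A. Related Work

The diagonal recurrence for sliding inner products is the basis of STOMP [4]. SCRIMP++ [7] computes sampled rows by convolution and extends their best matches along diagonals. Yeh et al. [6] compare combining the dimensions before and after the nearest neighbor search, and all their variants take $\Omega(dn^2)$ time. MOMENTI [8] uses hashing for multidimensional motifs and has a data-dependent running time.

For short subsequences, one can write out the normalized subsequences and apply rectangular matrix multiplication [13]. This has inner dimension $dm$, so it loses the independence from $m$. We know of no earlier exact algorithm that is polynomially faster than $dn^2$ for all $m$.

The closest algorithmic work is that of Bringmann and Gorbachev [9], which followed the refutations of the Hyperclique hypothesis [10]–[12]. Theorem 1 uses their three-wise product as a subroutine. The pool-and-correct scheme in Theorem 2 is also theirs. We transpose it and adapt it to a shape with one very long side.

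Alman, Chu, Schild and Song [17] showed that fast multiplication by kernel matrices is governed by approximability by polynomials. Theorem 3 is in the same spirit. Our reduction has the added constraints that it can use only unweighted sums, observes only minima, and must control overlapping subsequences. Theorem 4 uses Strassen's method of extracting low-degree parts of a computation [18] and Schönhage's inequality [16].

### B. Definitions and Notation

The input consists of test series $x_1,\dots,x_d$ and training series $y_1,\dots,y_d$, indexed by $0,\dots,n-1$, and a subsequence length $m$. We assume that no subsequence is constant, so that normalization is defined.

**Definition 1.** Center the subsequence of $x_j$ starting at $i$ and the subsequence of $y_j$ starting at $i'$, and scale both to unit norm. Their squared Euclidean distance is $\delta_j(i,i')\in[0,4]$. The usual $z$-normalized distance is $\sqrt{m\,\delta_j(i,i')}$.

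**Definition 2.** For $g:[0,4]\to\mathbb R$, the *pooled distance matrix* and the *$g$-profile* are

$$D_g(i,i')=\sum_{j=1}^d g\big(\delta_j(i,i')\big),\qquad P_g(i)=\min_{i'}D_g(i,i').$$

A *$g$-discord* is a position that maximizes $P_g$. Its *score* is the maximum value.

The choice $g(\delta)=\delta$ gives the squared multivariate Euclidean distance, and $g(\delta)=\sqrt\delta$ gives the sum of distances. A step function counts the dimensions that fail to match. The choice $g(\delta)=\delta^p$ emphasizes anomalies confined to few dimensions, since $D_g^{1/p}$ is within a factor $d^{1/p}$ of $\max_j\delta_j$.

**Definition 3.** The function $g$ is *admissible* if it is nondecreasing, is continuous at $0$ and $4$, and can be evaluated to $k$ bits at $k$-bit rationals in time polynomial in $k$.

Extend all series by zeros, and put $Q_j(i,i')=\sum_{s=0}^{m-1}x_j(i+s)\,y_j(i'+s)$. Let $\mu_j(i),\mu'_j(i')$ be the means of the two subsequences. Let $a_j(i),a'_j(i')$ be the reciprocals of their norms after centering. Then

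$$\delta_j(i,i')=2-2a_j(i)\,a'_j(i')\big(Q_j(i,i')-m\,\mu_j(i)\,\mu'_j(i')\big).\tag{1}$$

Running times count real arithmetic operations, including square roots. The notation $\tilde O$ hides logarithmic factors. One row of $Q_j$ is a convolution and takes $\tilde O(n)$ time. We use the following results.

**Fact 1** (Uznański; Amanov, van den Berg and Zuiddam [14]; see [9, Theorem 2.2]). For fixed $y\ge x/2>0$, a matrix product with sides $n^x,n^x,n^y$, in any order, takes time $n^{(x+2y)^2/(4y)+o(1)}$.

**Fact 2** ([9, Theorem 1.1]). Suppose that $u,v,t$ each take at most $b$ values and $\ell$ takes at most $b^{1/15}$ values. Then all the sums $\sum_\ell F_\ell[u,t]\,G_\ell[v,t]\,H_\ell[u,v]$ can be computed in time $b^{3+o(1)}$.

Both algorithms are deterministic, and both also run on a word RAM with integer inputs.

**Fact 3** ([16]). The direct sum of $d$ copies of the $q\times q$ matrix multiplication tensor has rank at least $dq^\omega$.

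## III. Algorithm

The algorithm alternates two operations. Freezing produces a sum that can be evaluated quickly. Correction expresses the remainder as a sum of lower degree. Proofs that are not given here are in the Appendix.

### A. Freezing

A *scale* is a power of two. For a scale $b$, define

$$Q_j^{[b]}(i,i')=Q_j(i-t,\,i'-t),\qquad t=i\bmod b .$$

Thus $Q_j^{[1]}=Q_j$. A *term of degree $q$* is a matrix

$$f(i)\,h(i')\prod_{k=1}^qQ_{j_k}^{[b_k]}(i,i').$$

It is stored as the vectors $f,h$ and the pairs $(j_k,b_k)$. A term of degree zero has rank at most one. *Freezing* a term at scale $b$ replaces every $b_k$ by $b$.

**Lemma 1.** Fix $p$. Let $b=O(\sqrt n)$ be a scale. A sum of at most $b^{1/15}$ terms of degree at most $p$, all frozen at scale $b$, can be evaluated at all $(i,i')$ in time $n^{2+o(1)}$.

### B. Correction

**Lemma 2.** Let a term have degree $q\le p$ and scales at most $b$. If $q\ge1$, the term minus its frozen version at scale $b$ is a sum of at most $2pb$ terms of degree $q-1$ with scales at most $b$. Each of these can be written down in $O(n)$ time. If $q=0$, the difference is zero.

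Each correction increases the number of terms, so the next round needs a larger scale. The degree falls in every round, so $p$ rounds suffice.

**Algorithm 1: Exact Pooling**

*Input:* the series, the length $m$, and a polynomial $g$ of degree $p\ge1$. *Output:* $D_g$.

1. Use (1) to expand $D_g$ into a list of at most $N_0=3^{p+1}d$ terms of scale 1. Set $D\leftarrow0$.
2. For $r=1,\dots,p$:
   - Let $b_r$ be the least scale that is at least $N_{r-1}^{15}$.
   - Add to $D$ the sum of the listed terms frozen at scale $b_r$ (Lemma 1).
   - Replace the list by its correction terms (Lemma 2). There are at most $N_r=2p\,b_rN_{r-1}$ of them.
3. The remaining terms have degree zero. Add their sum to $D$ by one matrix product, and return $D$.

**Theorem 1.** Let $g$ be a fixed polynomial of degree $p\ge1$, and let $\alpha_p=1/(2\cdot16^p)$. For every input and every $m$, the matrix $D_g$, the $g$-profile and a $g$-discord can be computed exactly and deterministically in time

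$$n^{2+o(1)}\big(1+d\,n^{-\alpha_p}\big).$$

On a word RAM with $O(\log n)$-bit integer inputs, the same time gives all entries and the discord score to additive error $n^{-C}$, for any fixed $C$. This version assumes that the coefficients of $g$ are available to $O(\log n)$ bits.

For the sum of squared distances, $\alpha_1=1/32$. Since the whole matrix is computed, self-joins with exclusion zones are covered. The matrix is additive over dimensions, so a batch of up to $n^{\alpha_p}$ dimensions can be added or deleted in $n^{2+o(1)}$ time.

### C. Locating the Anomalous Dimension

The discord of [1] attains $\tau=\max_{j,i}\min_{i'}\delta_j(i,i')$. An exact speedup for this definition, valid for all test and training lengths, would be a speedup for univariate discords. Indeed, one can cut a univariate test series into $d$ overlapping pieces and give each piece a copy of the training series. Theorem 1 does give an exact algorithm that is fast when normal behavior is synchronized.

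Call a test position $i$ *explained* if some single $i'$ has $\delta_j(i,i')<\tau/d^{1/p}$ for all $j$.

**Corollary 1.** Fix $p$ and let $d\le n^{\alpha_p}$. If all but $h$ test positions are explained, then $\tau$ and a maximizing pair $(j,i)$ can be found exactly in time $n^{2+o(1)}+\tilde O(hdn)$. The algorithm need not know $h$ or $\tau$.

*Proof.* Take $g(\delta)=\delta^p$. Then $U(i)=P_g(i)^{1/p}$ is at least $\max_j\min_{i'}\delta_j(i,i')$. Visit the positions in decreasing order of $U$, and compute the $d$ distance rows of each by convolution. Stop when the next value of $U$ is at most the best score found. The result is $\tau$, and only positions with $U(i)\ge\tau$ are visited. Explained positions have $U(i)<\tau$. ∎

### D. Very Many Dimensions

When $d$ is much larger than $n$, there is more freedom in arranging the dimensions into pools. This allows a much larger saving per dimension.

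**Theorem 2.** For $g(\delta)=\delta$, every input and every $m$, the matrix $D_g$, the profile and a discord can be computed exactly and deterministically in time

$$d\,n^{16/9+o(1)}+n^{O(1)}.$$

The second term does not depend on $d$. Its exponent is about 202 in our proof, and we have not optimized it.

## IV. Lower Bounds

### A. Pooling Functions That Are Not Polynomials

Let $\mathcal A,\mathcal B$ be sets of $N$ vectors in $\{0,1\}^{c\log_2N}$. *Orthogonal Vectors* (OV) asks whether some vector of $\mathcal A$ has an orthogonal partner in $\mathcal B$ [19]. *Hitting Set* (HS) asks whether every vector of $\mathcal A$ has one [20]. Each hypothesis states that no $\varepsilon>0$ gives time $O(N^{2-\varepsilon})$ for all constants $c$.

The Strong Exponential Time Hypothesis, which traditionally motivated the OV hypothesis, is reported in [9] to have been refuted. We do not use it, and we know of no refutation of the OV or HS hypothesis. We state our result as a reduction.

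**Theorem 3.** Let $g$ be admissible and not a polynomial, and fix $\gamma,\varepsilon>0$. Consider inputs with $d=\lceil n^\gamma\rceil$ and values in $\{-1,0,1\}$.

1. If, for every constant $C$, the $g$-profile can be computed to additive error $n^{-C}$ in time $O((dn^2)^{1-\varepsilon})$, then the OV hypothesis is false.
2. If the same is true of the $g$-discord score alone, then the HS hypothesis is false.

Theorems 1 and 3 together give the dichotomy. The coefficients of an admissible polynomial are obtained by interpolation.

**Corollary 2.** Assume the HS hypothesis. Let $g$ be admissible, let $d=\lceil n^\gamma\rceil$ for a fixed $\gamma>0$, and let the inputs be $O(\log n)$-bit integers. The following are equivalent:

- $g$ is a polynomial;
- for some $\varepsilon>0$ and every $C$, the $g$-discord score can be computed to additive error $n^{-C}$ in time $O((dn^2)^{1-\varepsilon})$.

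The same equivalence holds for the $g$-profile under the OV hypothesis.

The precision matters. Any continuous $g$ can be approximated uniformly by a polynomial, so Theorem 1 gives a speedup if a fixed additive error per dimension is acceptable.

### B. The Price of Normalization

Without normalization, summed squared distances follow from one $n\times d\times n$ matrix product and running sums. This takes $O(d\,n^{1+\varepsilon})+n^{O_\varepsilon(1)}$ time for every $\varepsilon>0$ [15], which nearly meets the goal of [1]. Normalization changes the answer.

A *straight-line program* uses real constants and the operations $+,-,\times,\div,\sqrt{\ }$. On inputs without constant subsequences, it must never divide by zero or take the root of a nonpositive number. The algorithm of Theorem 2 has this form.

**Theorem 4.** Let $g(\delta)=\delta$ and $m=n-\lfloor n/10\rfloor$. For every $d\ge1$, every straight-line program that computes $D_g$ has $\Omega(d\,n^{\omega/2})$ operations. The implied constant is absolute.

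Since this holds for all $d$, an additive term depending only on $n$ cannot absorb the cost.

## V. Conclusion

Polynomial pooling lets polynomially many dimensions share the cost of one exact matrix profile. Under the stated hypotheses, no other admissible pooling function allows a polynomial saving at high precision. The constants in our algorithms are very large, and we make no claim of practical speed. Open problems include the true cost per dimension between $n^{\omega/2}$ and $n^{16/9}$, and whether $\alpha_p$ must decay exponentially in $p$.

## References

[1] C.-C. M. Yeh et al., "Sketching multidimensional time series for fast discord mining," arXiv:2311.03393, 2023.

[2] E. Keogh, J. Lin, and A. Fu, "HOT SAX: Efficiently finding the most unusual time series subsequence," ICDM, 2005.

[3] C.-C. M. Yeh et al., "Matrix Profile I," ICDM, 2016.

[4] Y. Zhu et al., "Matrix Profile II," ICDM, 2016.

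[5] C.-C. M. Yeh, N. Kavantzas, and E. Keogh, "Matrix Profile VI: Meaningful multidimensional motif discovery," ICDM, 2017.

[6] C.-C. M. Yeh et al., "Matrix profile for anomaly detection on multidimensional time series," arXiv:2409.09298, 2024.

[7] Y. Zhu et al., "Matrix Profile XI: SCRIMP++," ICDM, 2018.

[8] M. Ceccarello, F. P. Monaco, and F. Silvestri, "MOMENTI: Scalable motif mining in multidimensional time series," arXiv:2502.14446, 2025.

[9] K. Bringmann and E. Gorbachev, "Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091, 2026.

[10] N. Fischer, "The Hyperclique hypothesis is false," arXiv:2611.03880, 2026.

[11] J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams, "Finding hypercliques faster than brute force," arXiv:2611.05082, 2026.

[12] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu, "The 3-uniform Hyperclique hypothesis is false," arXiv:2611.06813, 2026.

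[13] D. Coppersmith, "Rapid multiplication of rectangular matrices," SIAM J. Comput., 1982.

[14] A. Amanov, M. van den Berg, and J. Zuiddam, "Multiplying matrices via polynomials: Exposition and barriers," arXiv:2610.30054, 2026.

[15] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," Theoret. Comput. Sci., 1983.

[16] A. Schönhage, "Partial and total matrix multiplication," SIAM J. Comput., 1981.

[17] J. Alman, T. Chu, A. Schild, and Z. Song, "Algorithms and hardness for linear algebra on geometric graphs," FOCS, 2020.

[18] V. Strassen, "Vermeidung von Divisionen," J. Reine Angew. Math., 1973.

[19] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," Theoret. Comput. Sci., 2005.

[20] A. Abboud, V. Vassilevska Williams, and J. Wang, "Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs," SODA, 2016.

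[21] R. Raz, O. Reingold, and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," J. Comput. Syst. Sci., 2002.

## Appendix

### a) Analysis of Exact Pooling

*Proof of Lemma 1.* Write $i=ub+t$ and $i'=v+t$, where $0\le t<b$, $0\le u<\lceil n/b\rceil$ and $-b<v<n$. Extend the vectors $f,h$ by zeros. The $\ell$-th term becomes

$$\underbrace{f_\ell(ub+t)}_{F_\ell[u,t]}\ \ \underbrace{h_\ell(v+t)}_{G_\ell[v,t]}\ \ \underbrace{\textstyle\prod_kQ_{j_{\ell,k}}(ub,v)}_{H_\ell[u,v]}.\tag{2}$$

Each $H_\ell$ needs $O(pn/b)$ convolutions. There are at most $b$ terms, so all the arrays take $\tilde O(n^2)$ time to build.

Split the ranges of $u$ and $v$ into intervals of length $b$. Since $b^2=O(n)$, this gives $O(n^2/b^3)$ instances of Fact 2. Each takes $b^{3+o(1)}$ time. ∎

*Proof of Lemma 2.* For all integers $i,i'$,

$$Q_j(i+1,i'+1)-Q_j(i,i')=x_j(i+m)\,y_j(i'+m)-x_j(i)\,y_j(i').$$

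Let $b'\le b$ be scales. Then $b'$ divides $b$, so $i\bmod b'\le i\bmod b$. Let $\chi_s(i)$ be the indicator of $i\bmod b'<s\le i\bmod b$. Telescoping along a diagonal gives

$$\big(Q_j^{[b']}-Q_j^{[b]}\big)(i,i')=\sum_{s=1}^{b-1}\chi_s(i)\Big(x_j(i-s+m)\,y_j(i'-s+m)-x_j(i-s)\,y_j(i'-s)\Big).\tag{3}$$

The right side is a sum of fewer than $2b$ products of a function of $i$ and a function of $i'$.

Now apply the identity

$$\prod_{k=1}^qA_k-\prod_{k=1}^qB_k=\sum_{k=1}^q(A_k-B_k)\prod_{l<k}B_l\prod_{l>k}A_l$$

entrywise, with $A_k=Q_{j_k}^{[b_k]}$ and $B_k=Q_{j_k}^{[b]}$. Expand each $A_k-B_k$ by (3), and absorb the resulting functions of $i$ and $i'$ into $f$ and $h$. This gives at most $2qb$ terms of degree $q-1$. ∎

*Proof of Theorem 1.* First let $d\le n^{\alpha_p}$. The means and normalizing factors take $O(dn)$ time by running sums. By (1), each $\delta_j$ is a sum of three terms of degree at most one. Hence $g(\delta_j)$ is a sum of at most $3^{p+1}$ terms of degree at most $p$.

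By Lemma 2, the following invariant holds after round $r$:

- $D_g$ equals $D$ plus the sum of the list;
- the list has at most $N_r$ terms, each of degree at most $p-r$ and with scales at most $b_r$.

Since $N_r\le4pN_{r-1}^{16}$, we have $N_p=O_p(d^{16^p})=O(\sqrt n)$. Also $b_r\le N_p$ for every $r$. Thus Lemma 1 applies in each round, and writing the lists takes $O(n^{3/2})$ time. The last step is an $n\times O(\sqrt n)\times n$ product, which takes $n^{2+o(1)}$ time by Fact 1. A scan of $D_g$ gives the profile and the discord.

For larger $d$, split the dimensions into groups of at most $n^{\alpha_p}$ and add the resulting matrices.

On integer inputs, a nonconstant subsequence has squared norm at least $1/2$ after centering. So the vectors of the initial terms and all entries of $Q_j$ are bounded by $n^{O(1)}$. Round these vectors to multiples of $(dn)^{-C'}$ for a sufficiently large constant $C'$. This changes each entry of $D_g$ by at most $n^{-C}$. After scaling, the rest of the algorithm is exact arithmetic on integers of $O(1)$ words. ∎

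### b) Analysis for Very Many Dimensions

*Proof of Theorem 2.* Put

$$w=\lceil\tfrac23\log_2n\rceil,\qquad L=300w,\qquad R=\lceil n^{1/4}\rceil,\qquad M=R\,2^{L-w}.$$

Then $2^L=\Theta(n^{200})=\Theta(Mn^{5/12})$. We process $M$ dimensions in time $Mn^{16/9+o(1)}$. The theorem follows by splitting the dimensions into batches and padding the last batch with zero terms.

**Reduction to a three-wise product.** Take a scale $b=\Theta(n^{1/3})$. By (1) and (3), a batch consists of $M$ terms frozen at scale $b$ and $O(bM)$ terms of degree zero. Sum the latter in groups of $n$ using Fact 1. This takes time $bMn^{5/4+o(1)}=Mn^{19/12+o(1)}$.

For the frozen terms, build the arrays (2) in $\tilde O(Mn^{5/3})$ time. It remains to compute

$$C[u,v,t]=\sum_{j=1}^MF_j[u,t]\,G_j[v,t]\,H_j[u,v].$$

After padding with zeros, write $v=(e,\beta)$ with $\beta\in\{0,1\}^w$. The indices $e$ and $t$ take $O(n^{1/3})$ values each. The indices $\beta$ and $u$ take $O(n^{2/3})$ values each.

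**Arranging the dimensions.** We use sets $S_1,\dots,S_R\subset\{1,\dots,L\}$ of size $w$ with

$$\sum_{r\ne r'}2^{|S_r\cap S_{r'}|}\le R^2(1+1/300)^w=O(R^2n^{1/300}).\tag{4}$$

They are built as for weak designs [21]. Split the $L$ coordinates into $w$ groups of 300, and consider sets with one element in each group. For a fixed such set $S'$ and a uniformly random one $S$, the mean of $2^{|S\cap S'|}$ is $(1+1/300)^w$. Choosing each $S_r$ to minimize its sum against the earlier sets gives (4) in $n^{O(1)}$ time.

Label each of the $M$ dimensions by an index $r$ and a bit string on the complement of $S_r$. For $z\in\{0,1\}^L$, let $j$ be the dimension labeled by $r$ and the bits of $z$ outside $S_r$, and let $v=(e,z|_{S_r})$. Define

$$F_r(z,u,t)=F_j[u,t],\qquad G_r(z,e,t)=G_j[v,t],\qquad H_r(z,e,u)=H_j[u,v].$$

The value $F_r$ does not depend on $z|_{S_r}$. Suppressing arguments, we have

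$$C[u,(e,\beta),t]=\sum_r\ \sum_{z:\,z|_{S_r}=\beta}G_r\,F_r\,H_r .$$

**Step 1: pool.** Compute $\Pi(z,e,u,t)=\sum_{r'}F_{r'}H_{r'}$. For each $(z,u)$, this is a matrix product with sides $O(n^{1/3}),O(n^{1/4}),O(n^{1/3})$. Fact 1 gives exponent $25/36$. The total time is

$$M\,n^{5/12+2/3+25/36+o(1)}=M\,n^{16/9+o(1)}.$$

**Step 2: apply the third factor.** Compute

$$C'[u,(e,\beta),t]=\sum_z\Big(\sum_{r:\,z|_{S_r}=\beta}G_r(z,e,t)\Big)\,\Pi(z,e,u,t).$$

For each $(e,t)$, this is a product with sides $O(n^{2/3}),2^L,O(n^{2/3})$. Its left matrix takes $\tilde O(2^L(2^w+R))$ time to build. By Fact 1, the product takes $2^Ln^{2/3+1/1800+o(1)}$ time. The total is $Mn^{7/4+1/1800+o(1)}$, which is within the bound.

**Step 3: subtract the cross terms.** We have

$$(C'-C)[u,(e,\beta),t]=\sum_{r\ne r'}\ \sum_{z:\,z|_{S_r}=\beta}G_r\,F_{r'}\,H_{r'}.\tag{5}$$

Fix $r'$, $e$ and the bits of $z$ outside $S_{r'}$. For every $r\ne r'$, every assignment $\sigma$ to $S_r\cap S_{r'}$, and all $t,u$, compute

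$$\sum_{z|_{S_{r'}}\text{ extending }\sigma}G_r(z,e,t)\,H_{r'}(z,e,u).$$

Multiply this value by $F_{r'}(z,u,t)$, which is constant over the sum. Subtract the result from $C'[u,(e,\beta),t]$, where $\beta=z|_{S_r}$ is determined by $\sigma$ and the fixed bits. Over all choices, every summand of (5) is subtracted exactly once.

For each fixed choice, the displayed sums form one matrix product. Its rows are the triples $(r,\sigma,t)$, its inner index is $z|_{S_{r'}}$, and its columns are the values of $u$. It has $b\,s_{r'}$ rows, where $s_{r'}=\sum_{r\ne r'}2^{|S_r\cap S_{r'}|}$.

Split this product into $\lceil s_{r'}/R\rceil$ products with sides $O(n^{7/12}),O(n^{2/3}),O(n^{2/3})$. Fact 1 gives exponent $121/84$ for each. By (4), the average of $\lceil s_{r'}/R\rceil$ over $r'$ is $O(n^{1/300})$. There are $O(Mn^{1/3})$ fixed choices, so the total time is

$$M\,n^{1/3+121/84+1/300+o(1)}.$$

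Since $1/3+121/84=16/9-1/252$, this is within the bound. ∎

### c) Analysis of Other Pooling Functions

Throughout this part, $g$ is admissible and not a polynomial. In particular, $\Gamma=g(4)-g(0)>0$. Write

$$\Delta_\theta^pg(s)=\sum_{k=0}^p(-1)^{p-k}\binom pk\,g(s+k\theta).$$

**Lemma 3.** For every $p\ge1$ there are $\eta,c_0>0$ with the following property. For every sufficiently small $\theta=2^{-k}$, some $s\in\theta\mathbb Z$ satisfies $[s,s+p\theta]\subset[\eta,4-\eta]$ and $|\Delta_\theta^pg(s)|\ge c_0\theta^p$.

*Proof.* Suppose that all $p$-th differences vanish on all the grids $2^{-k}\mathbb Z\cap(0,4)$. Then $g$ agrees with a polynomial of degree less than $p$ on each grid. The grids are nested, so one polynomial serves for all of them. Monotonicity extends the agreement to $(0,4)$, and continuity extends it to the endpoints. This is a contradiction.

So fix a nonzero difference on one grid, and choose $\eta$ so that its interval lies in $[\eta,4-\eta]$. The identity

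$$\Delta_{2\theta}^pg(s)=\sum_{k=0}^p\binom pk\,\Delta_\theta^pg(s+k\theta)$$

shows that halving the step leaves a difference, inside the same interval, whose magnitude is at least $2^{-p}$ times as large. Repeated halving proves the claim. ∎

The next lemma turns such a difference into an orthogonality test.

**Lemma 4.** Fix $c$ and $p$, and let $J=2^{2p-1}$. There are an even $m=O(N^{c/p})$, a number $V_0$ and a gap $\lambda=\Omega(N^{-c})$ with the following property. Vectors $\mathbf a,\mathbf b\in\{0,1\}^{c\log_2N}$ can be encoded separately, in $\tilde O(m)$ time, as $J$ blocks each in $\{-1,0,1\}^m$. The normalized squared distances $\delta_1,\dots,\delta_J$ between corresponding blocks satisfy

$$\sum_{j=1}^Jg(\delta_j)=V_0-\lambda\cdot\mathbf 1[\mathbf a\perp\mathbf b].$$

Every block has the value $1$ at offset $0$ and the value $-1$ at offset $m/2$.

*Proof.* Pad the vectors with zeros and split them into $p$ equal chunks. A chunk has $E=O(N^{c/p})$ possible values. Let $y_l=1$ if the $l$-th chunks of $\mathbf a$ and $\mathbf b$ are orthogonal, and $y_l=-1$ otherwise.

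Take a power of two $K=\Theta(E)$ with $\eta K/2\ge pE+2$, and put $\theta=2/K$. By Lemma 3, a scan of the grid finds $s$ with $[s,s+p\theta]\subset[\eta,4-\eta]$ and $|\Delta_\theta^pg(s)|\ge c_0\theta^p/2$. It also finds the sign of this difference.

For $y\in\{\pm1\}^p$, put $\psi(y)=g\big(s+\theta\,|\{l:y_l=1\}|\big)$. Let $\psi_0$ be the mean of $\psi(y)$, and let $\psi_1$ be the mean of $\psi(y)\prod_ly_l$. Then $\psi_1=2^{-p}\Delta_\theta^pg(s)$.

Let $\Sigma$ be the set of $\sigma\in\{\pm1\}^p$ whose product is $-\operatorname{sign}\psi_1$. Its indicator is $\frac12\big(1-\operatorname{sign}\psi_1\prod_l\sigma_l\big)$. Writing $\sigma y$ for the entrywise product, we get

$$\sum_{\sigma\in\Sigma}\psi(\sigma y)=2^{p-1}\Big(\psi_0-|\psi_1|\prod_ly_l\Big).$$

For $S\subseteq\{1,\dots,p\}$, let $y^S$ agree with $y$ on $S$ and equal $1$ elsewhere. We have $\sum_S\prod_{l\in S}y_l=\prod_l(1+y_l)=2^p\,\mathbf 1[\mathbf a\perp\mathbf b]$. Therefore

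$$\sum_S\sum_{\sigma\in\Sigma}\psi(\sigma y^S)=J\psi_0-J|\psi_1|\cdot\mathbf 1[\mathbf a\perp\mathbf b].$$

Set $V_0=J\psi_0$ and $\lambda=J|\psi_1|=\Omega(N^{-c})$.

It remains to realize each of the $J$ pairs $(S,\sigma)$ by blocks with $\delta=s+\theta k$, where $k$ is the number of entries of $\sigma y^S$ equal to $1$. Put $\kappa=(2-s)/\theta$. This is an integer with $|\kappa|\le(1-\eta/2)K$. Build $U$ from $\mathbf a$ and $W$ from $\mathbf b$ using the following coordinates.

1. The first coordinate is $1$ in both vectors.
2. Each chunk $l$ has $E$ coordinates, one for each possible value. The vector $W$ has a $1$ at the value of the $l$-th chunk of $\mathbf b$. The vector $U$ has a $-1$ at every value that would make $(\sigma y^S)_l=1$. The other entries are zero.
3. On $|\kappa-1|$ coordinates, $U$ is $1$ and $W$ is $\operatorname{sign}(\kappa-1)$.
4. Each vector has $K$ private coordinates, on which the other vector is zero. These hold enough ones to bring its squared norm to $K$.

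The first three items use at most $pE+|\kappa|+2\le K$ coordinates, so the fourth is possible. Pad both vectors with zeros to length $3K$. Then $\langle U,W\rangle=\kappa-k$.

The blocks are $(U,-U)$ and $(W,-W)$, of length $m=6K$. They have mean zero, and $\delta=2-2(\kappa-k)/K=s+\theta k$. ∎

*Proof of Theorem 3.* We may assume $\varepsilon\le1/(2+\gamma)$, so that $dn=O((dn^2)^{1-\varepsilon})$. Fix $c$, and apply Lemma 4 with a large constant $p$ chosen below. Every series will consist of $2h$ blocks of length $m$, numbered from zero, so $n=2hm$. Call a pair $(i,i')$ *in phase* if $i\equiv i'\pmod m$. We use three kinds of dimensions.

**Data.** Take $k$ groups of $J$ dimensions, and let $d_0=kJ$. Each combination of a group and a training block encodes one vector of $\mathcal B$, and every vector is used at least once. Choose $h$ vectors of $\mathcal A$. In every group, test blocks $2r$ and $2r+1$ encode the $r$-th of them. Every subsequence contains both a $1$ and a $-1$, so none is constant.

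**Clocks.** In the remaining dimensions, every subsequence has exactly one nonzero entry, a spike of height $\pm1$. Two spikes at the same offset give $\delta=0$ for equal signs and $\delta=4$ for opposite signs. At different offsets they give $\delta_+=2+\frac2{m-1}$ for equal signs and $\delta_-=2-\frac2{m-1}$ for opposite signs.

A clock has $m$ dimensions, numbered $r=0,\dots,m-1$. Each test series has $+1$ at the multiples of $m$. Training series $r$ has spikes at the positions congruent to $r$ modulo $m$. These are positive for $r=0$ and negative otherwise. A clock contributes

$$g(0)+(m-1)\,g(\delta_-)\ \text{ in phase},\qquad g(\delta_+)+g(4)+(m-2)\,g(\delta_-)\ \text{ otherwise}.$$

The second value exceeds the first by at least $\Gamma$.

**Markers.** A marker has two dimensions. One has a spike at the first position of every block, and the other has a spike at the last position. Training spikes are positive. Test spikes in block $r$ have sign $(-1)^r$. For an in-phase pair, a marker contributes:

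- $2g(4)$ if $i$ starts an odd block;
- $2g(0)$ if $i$ starts an even block;
- $g(0)+g(4)$ otherwise, since the two spikes then come from adjacent blocks.

**Correctness.** Use $d_0+1$ markers and $3d_0+3$ clocks. Together with the data, this makes at most $12mJk$ dimensions. Fill up to $d$ dimensions with copies of clock dimension $0$. These copies contribute a constant in phase and at least as much otherwise.

The contribution of any one dimension varies by at most $\Gamma$. There are $3d_0+2$ data and marker dimensions, so the clocks force every nearest neighbor to be in phase. Among in-phase pairs, the markers outweigh the data. Hence the discord starts an odd test block.

Suppose that the odd test block at $i$ encodes $\mathbf a$. Its in-phase training subsequences are whole blocks. By Lemma 4, there is a number $V$, computable from $g$ and independent of $\mathbf a$ and $\mathcal B$, such that

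$$P_g(i)=V\ \text{ if $\mathbf a$ has no orthogonal partner},\qquad P_g(i)\le V-\lambda\ \text{ otherwise}.$$

Thus the profile, known to within $\lambda/3$, tells which of the $h$ vectors have partners. The discord score, known to the same precision, tells whether all of them do.

**Parameters.** Let $n$ be the least multiple of $2m$ with $n^{1+\gamma}\ge24Jm^2N$. Put $d=\lceil n^\gamma\rceil$ and $k=\lfloor d/(12mJ)\rfloor$. Choose $p\ge8c/\varepsilon$ large enough that $m=o(\min\{n,d\})$.

For large $N$, we then have $nd=O(m^2N)$ and $kn/m\ge N$, so all of $\mathcal B$ fits. Also $\lambda/3\ge n^{-C}$ for some constant $C$. Covering $\mathcal A$ takes $\lceil N/h\rceil=O(d)$ instances. Up to logarithmic factors, the total time is at most

$$O\big(d\,(dn^2)^{1-\varepsilon}\big)\le O\big((dn)^{2-\varepsilon}\big)\le O\big(N^{(1+2c/p)(2-\varepsilon)}\big)\le O\big(N^{2-\varepsilon/2}\big).$$

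The final exponent does not depend on $c$. This contradicts the OV hypothesis in the first case and the HS hypothesis in the second. ∎

### d) Analysis of the Price of Normalization

*Proof of Theorem 4.* Let $k=\lfloor n/10\rfloor$. Subsequences start at $0,\dots,k$, and each contains the positions $k,\dots,9k-1$. In each dimension, introduce separate variables $\xi,\eta,\zeta$ and set

- $x(s)=1+\xi_s$ for $0\le s<k$, and $x(4k)=1$;
- $y(m+s)=1+\eta_s$ for $0\le s<k$;
- $y(4k+s)=\zeta_s$ for $|s|\le k$, together with $y(6k)=1$ and $y(7k)=-\sum_s\zeta_s$.

All other entries are zero. No subsequence is constant near $\xi=\eta=\zeta=0$, so every value computed by the program is analytic there. Its *trilinear part* is the part of its Taylor series that has degree one in each of the three groups of variables.

**The output contains $d$ matrix products.** In each dimension, $Q(i,i')=\zeta_{i'-i}$. The means do not depend on $\zeta$, and the normalizing factors depend on it only to second order. By (1), the trilinear part of $D_g(i,i')$ is

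$$-2\sum_{j=1}^dA_{j,i}(\xi)\,B_{j,i'}(\eta)\,\zeta_{j,i'-i},$$

where $A_{j,i}$ and $B_{j,i'}$ are the differentials of $a_j(i)$ and $a'_j(i')$ at zero.

For $i<k$, the form $A_{j,i}$ involves only the variables $\xi_{j,s}$ with $s\ge i$. Its coefficient on $\xi_{j,i}$ is $-a_j(i)^3(1-\mu_j(i))\ne0$. So these forms are linearly independent. In the same way, for $i'\ge1$, the form $B_{j,i'}$ involves only the variables $\eta_{j,s}$ with $s<i'$, and has a nonzero coefficient on $\eta_{j,i'-1}$. These forms are independent as well.

Let $q=\lfloor\sqrt{k/2}\rfloor$. Add up the output entries at

$$(i,i')=\big(e+qf,\ \ 1+qf+(q+1)h\big),\qquad 0\le e,f,h<q .$$

These satisfy $0\le i<k$ and $1\le i'\le k$. Moreover, $i$, $i'$ and $i'-i$ are injective functions of $(e,f)$, $(f,h)$ and $(e,h)$, respectively. After invertible linear changes of variables, the trilinear part of the sum is therefore the direct sum of $d$ tensors of $q\times q$ matrix multiplication. By Fact 3, its rank is at least $dq^\omega$.

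**A short program gives small rank.** Suppose that the program has $T$ operations. For each operation, take the linear parts of its at most two operands in each of the three groups. Collect all products of two such linear parts from different groups. This gives a set $\mathcal P$ of at most $12T$ products.

By the chain rule, a bilinear part of the result of an operation is a linear combination of bilinear parts of its operands and members of $\mathcal P$. By induction, all bilinear parts lie in the span of $\mathcal P$.

The trilinear part of a result is a linear combination of three kinds of expressions:

- trilinear parts of the operands;
- products of a bilinear part and a linear part of the operands;
- products of three linear parts of the operands.

By a second induction, every trilinear part has the form $\sum_{P\in\mathcal P}P\,L_P$, where $L_P$ is linear in the group missing from $P$. The same holds for any sum of outputs, so such a sum has a trilinear part of rank at most $12T$. Hence $T\ge dq^\omega/12=\Omega(d\,n^{\omega/2})$. ∎
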